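\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{listings}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\car}{\operatorname{car}}
\newcommand{\code}{\operatorname{code}}
\newcommand{\pas}[1]{\mathrm{#1}^{\mathrm p}}
\newcommand{\sta}[1]{\mathrm{#1}^{\mathrm s}}
\newcommand{\JJ}{\mathcal J}
\newcommand{\CC}{\mathcal C}
\newcommand{\GG}{\mathcal G}

\begin{document}
\title{Which Zero-Crossings Can Be Executed?\\
Convergent Simulation of Hybrid Synchronous Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Which Zero-Crossings Can Be Executed?}
\institute{}
\maketitle

\begin{abstract}
Hybrid synchronous programs are verified against a semantics that locates
zero-crossings exactly, but they are run by a numerical solver. We ask when
some simulator, given the data with vanishing error, converges to that
semantics. We give two exact answers.

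The first concerns programs with locally Lipschitz dynamics, continuous guards
and continuous inputs. Of the 85 kinds of zero listed by Dane, Chen, Pouzet and
Jeannin, twelve can be the first zero-crossing of a guard. One simulation
method converges, event by event, whenever all first crossings are among four
of these. It needs no transversality assumption. Admitting any of the other
eight alongside the ordinary crossing defeats every simulator, computable or
not. No other rule for placing the event in an interval of zeros helps.

The second concerns controllers whose state depends only on the sequence of
crossings of semialgebraic guards on a bounded input. If any simulator is
correct on semialgebraic inputs and converges on all continuous inputs, then
plain sampling also has both properties. For finite-state controllers this
holds exactly when finitely many monoids are $\JJ$-trivial, which is decidable.
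\end{abstract}

\section{Introduction}
A cyber-physical system couples discrete software to a continuous environment.
A hybrid synchronous language such as Z\'elus~\cite{zelus} describes both in
one program. The two parts meet at zero-crossings: a differential equation is
integrated until a guard passes from negative to positive, and a discrete
reaction then resets the state. Verifying such a program is attractive because
the verified text is also the text that runs.

Dane, Chen, Pouzet and Jeannin~\cite{dane} recently laid a foundation for this
approach. They sort the zeros of a continuous function into 85 cases, select
those that count as zero-crossings, and build an operational semantics and a
refinement type system on the selection. They note that some cases are
debatable, and they place the event within an interval of zeros by convention.
Their semantics obtains each event from an ideal solver. Its connection with
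execution therefore rests on a further question: \emph{is the semantics the
limit of anything that can be run?}

The state after an event depends discontinuously on the data, so in general it
cannot be computed to a prescribed accuracy~\cite{collins}. The standard
convergence theorems for simulators avoid the discontinuities by assuming
transversality or orbital stability~\cite{tavernini,burden}. However, a
discontinuous semantics may still be the limit of a simulator on each single
instance. We take this weak requirement as the definition of executability.
Our contributions are as follows.
\begin{enumerate}
\item \emph{A classification of the cases} (Theorem~\ref{thm:cases}), for
programs with locally Lipschitz dynamics and continuous guards and inputs.
Executions can be simulated event by event if the first crossing of each guard
in each segment is a passing crossing of case A1, A4, D1 or D4. No further
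case of first crossing can be admitted. The positive part covers all programs
with polynomial dynamics and guards and no input, including grazing and
simultaneous events.
\item \emph{Three limits on any repair.} No deterministic choice of a point in
an interval of zeros is executable, even for monotone inputs
(Theorem~\ref{thm:convention}). With the choice made in~\cite{dane}, one
computable Lipschitz guard produces the $r$-th Turing jump in $r$ events
(Theorem~\ref{thm:jump}). No continuation of the semantics beyond Zeno points
is executable for all initial states (Proposition~\ref{prop:zeno}).
\item \emph{A classification of input-driven controllers}, whose state depends
only on the sequence of crossings of semialgebraic guards along a bounded
input. Such a controller has a correct simulator that converges on all
continuous inputs if and only if plain sampling converges on all of them
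(Theorem~\ref{thm:equiv}). For finitely many states this is decidable by an
algebraic criterion (Theorem~\ref{thm:decide}).
\end{enumerate}

\section{Preliminaries}
We recall the definitions of~\cite{dane} and two classical theorems.

\subsection{Zero-Crossings}
Let $h$ be continuous on an interval with left endpoint $0$. A time $b$ is a
\emph{zero-crossing} of $h$ if, for some $a\le b$, the function vanishes on
$[a,b]$, its negative values accumulate at $a$ from the left, and its positive
values accumulate at $b$ from the right. The crossing is \emph{passing} if
$a=b$ and \emph{staying} if $a<b$. It is further classified by a row and a
column:
\begin{center}
\begin{tabular}{cl@{\qquad}cl}
Row & Just left of $a$ & Column & Just right of $b$\\\hline
A & $h<0$ & 1 & $h>0$\\
D & $h\le0$, zeros accumulate & 4 & $h\ge0$, zeros accumulate\\
C & both signs accumulate & 3 & both signs accumulate
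\end{tabular}
\end{center}
We write $\pas{A1}$ and $\sta{A1}$ for the passing and staying forms of A1,
and likewise for the other cases. The ordinary crossing is $\pas{A1}$. The
following is the first desirable property of~\cite{dane}.

\begin{lemma}\label{lem:ivt}
If $s<s'$ and $h(s)<0<h(s')$, then $h$ has a zero-crossing in $(s,s')$.
\end{lemma}
\begin{proof}
Take $b=\inf\{t>s: h(t)>0\}$ and $a=\sup\{t\in[s,b):h(t)<0\}$.\qed
\end{proof}
Hence a crossing in row C is always preceded by another crossing. We call the
twelve cases in rows A and D the \emph{first cases}.

\subsection{Hybrid Synchronous Programs}
We use the hybrid construct of~\cite{dane}, with an optional input $w$:
\[
\mathsf{der}\ x=f(x,w)\ \ \mathsf{init}\ x_0\ \ \mathsf{reset}\
\bigl(\mathsf{up}(g_i(x,w))\to R_i(\mathsf{last}\ x,w)\bigr)_{1\le i\le k}.
\]
Here $x\in\RR^d$, the field $f$ is locally Lipschitz, and the guards $g_i$ are
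continuous. Each reset $R_i$ is a finite decision tree. Its leaves are
continuous maps, and its tests have the form $p(x,w)>0$ with $p$ continuous.
Memories of discrete streams are components of $x$ with derivative zero. An
input is a continuous map $w:[0,T]\to\RR^m$, extended by constants outside
$[0,T]$. The \emph{instances} $\xi=(x_0,w)$ form a Banach space under the
maximum norm.

An execution starts at $t_0=0$ and consists of segments. In the segment that
starts from $(t_r,x_r)$, let $\varphi(s)$, $s\ge0$, be the maximal solution in
local time, and put $h_i(s)=g_i(\varphi(s),w(t_r+s))$. If no $h_i$ has a
zero-crossing, there are no more events. If there is an earliest crossing $z$,
let $j$ be the least index that crosses at $z$, and set
\[
t_{r+1}=t_r+z,\qquad x_{r+1}=R_j(\varphi(z),w(t_{r+1})).
\]
The triple $(t_{r+1},j,x_{r+1})$ is \emph{event} number $r+1$.

\begin{definition}
Let $\CC$ be a set of first cases. An execution is \emph{of class $\CC$} if,
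in each segment, each $h_i$ either has no zero-crossing or has a first one
whose case is in $\CC$.
\end{definition}
This condition also applies to the guards that do not fire.

\subsection{Triangulations and Subwords}
Let $K$ be a compact semialgebraic set with finitely many semialgebraic
subsets. Then $K$ is semialgebraically homeomorphic to a finite simplicial
complex in which each subset is a union of open simplices. The complex is
computable when the sets are defined over $\mathbb Q$~\cite[Ch.~5]{bpr}.

A \emph{subword} of a word is obtained by deleting letters. A monoid is
\emph{$\JJ$-trivial} if $m=am'b$ and $m'=a'mb'$ imply $m=m'$. We use Simon's
theorem~\cite{simon} in the following form. Let $\mu$ be a morphism from the
words over a finite alphabet to a finite $\JJ$-trivial monoid. Then there is
an $\ell$ such that $\mu(x)$ depends only on the set of subwords of $x$ of
length at most $\ell$.

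\section{Formal Definition of Executability}
\begin{definition}\label{def:sim}
A \emph{reading} of an instance $\xi$ is a sequence $(\xi_n)_{n\ge1}$ with
$\|\xi_n-\xi\|\le2^{-n}$. A \emph{simulator} is a sequence of maps
$S_n(\xi_1,\dots,\xi_n)$ into a metric space. It \emph{converges on $\xi$} if
these values converge for every reading of $\xi$. It \emph{converges to $y$ on
$\xi$} if the limit is always $y$.
\end{definition}
We call $n$ the \emph{level}. A simulator may be tailored to the program, may
look at the future of the input, and need not be computable. We ask for no
rate of convergence and no error bound. Its only handicap is that it sees the
instance with finite precision at each level.

\begin{definition}
A set $\CC$ of first cases is \emph{executable} if, for every program and
every $r\ge1$, some simulator converges to the $r$-th event on every instance
whose execution is of class $\CC$.
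\end{definition}
A missing event is represented by an isolated value $\mathsf{none}$.

Most of our negative results use the following diagonal argument. It is a form
of the classical argument that a pointwise limit of continuous functions
cannot be discontinuous everywhere.

\begin{lemma}[Adversary]\label{lem:adv}
Fix a simulator $S$ and $\eta>0$. There is a rule that assigns a radius
$\rho_j>0$ to instances $\xi^1,\dots,\xi^j$ and has the following property.
Suppose that, for all $j$, we have $\|\xi^{j+1}-\xi^j\|\le\rho_j$, the
simulator converges to $y_j$ on $\xi^j$, and $d(y_j,y_{j+1})>\eta$. Then the
$\xi^j$ tend to an instance on which $S$ does not converge.
\end{lemma}
The proof is in Appendix~\ref{app:adv}.

\section{Motivating Examples}\label{sec:examples}
\subsection{Watchdog}
This program reports whether an input $w$ on $[0,2]$ has crossed zero by the
deadline $1$. The variable \texttt{e} disables both guards after the first
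event.
\begin{lstlisting}
let rec der (c, e, o) = (1. init 0., 0. init 1., 0. init 0.) reset
  | up(e *. w)         -> (last c, 0.,  1.)
  | up(e *. (c -. 1.)) -> (last c, 0., -1.)
in o
\end{lstlisting}
Starting the clock at $1-\theta$ moves the deadline to $\theta$.

\subsection{Water Tank Controller}
This is the controller of the water tank in~\cite{dane}, with the measured
level as its input. A noisy measurement may cross a setpoint infinitely often,
and there may be no first crossing.
\begin{lstlisting}
let rec der flow = 0. init 5. reset
  | up(w -. 9.) -> -5.
  | up(1. -. w) ->  5.
in flow
\end{lstlisting}

\subsection{Arbiter and Sequence Detector}
Both programs have an input $(w_1,w_2)\in[-1,1]^2$. The \emph{arbiter} has
guards $w_1$ and $w_2$, and records which crosses first. The \emph{sequence
detector} has guards $g_1=w_1-2|w_2|$ and $g_2=w_2-2|w_1|$, which are positive
on two cones with a common apex. It raises a flag once a crossing of $g_1$ has
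been followed by a crossing of $g_2$.

\section{The Executable Cases}\label{sec:cases}
Put $\GG=\{\pas{A1},\pas{A4},\pas{D1},\pas{D4}\}$.

\begin{theorem}[Classification of cases]\label{thm:cases}
A set $\CC$ of first cases that contains $\pas{A1}$ is executable if and only
if $\CC\subseteq\GG$. More precisely:
\begin{enumerate}
\item The bracketing simulator below converges to every event of every
execution of class $\GG$. It is an algorithm on rational readings if the
field, guards, tests and leaves of the program are computable.
\item If $\CC\not\subseteq\GG$, no simulator converges to the final output of
the watchdog on all inputs whose executions are of class $\CC$.
\end{enumerate}
\end{theorem}
Dane \emph{et al.} consider A1, A4, D1 and D4 uncontroversial, hesitate over
row C and column 3, and require passing and staying cases to be treated alike.
The theorem supports their hesitation, but it separates passing from staying.
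Infinitely many tangencies on both sides of a crossing ($\pas{D4}$) are
harmless, while a plain interval of zeros ($\sta{A1}$) is not.

\subsection{The Bracketing Simulator}
A sequence of closed balls, defined for all large $n$, is an \emph{eventual
enclosure} of a point $p$ if the radii tend to zero and all but finitely many
of the balls contain $p$. A reading gives an eventual enclosure of the
instance.

We use an abstract form of interval arithmetic. Let $\Phi$ be a continuous map
from an open subset of a separable normed space to a Euclidean space. Fix a
list of pairs $(U,V)$, where $U$ is an open ball in the domain, $V$ is a
closed ball, and $\Phi(U)\subseteq V$. Choose the list so that each point of
the domain lies in $U$ for pairs with arbitrarily small $V$. At level $n$,
\emph{evaluating} $\Phi$ on a ball $B$ returns the smallest $V$ among those of
the first $n$ pairs that satisfy $B\subseteq U$. It fails if there is no such
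pair. Two properties are immediate.
\begin{description}
\item[(E1)] If $p\in B$ and $V$ is returned, then $\Phi(p)$ is defined and
lies in $V$.
\item[(E2)] An eventual enclosure of a point $p$ of the domain is sent to an
eventual enclosure of $\Phi(p)$.
\end{description}

At level $n$ the simulator holds a ball for $(t_r,x_r,w)$. It computes the
next event as follows.
\begin{enumerate}
\item Evaluate each $h_i(s)$ at the multiples $s$ of $2^{-n}$ in $[0,n]$. Mark
$s$ negative or positive for guard $i$ if a ball is returned and all its
points have that sign.
\item Let $s_i^+$ be the first positive mark that is preceded by a negative
mark. Let $s_i^-$ be the last negative mark before $s_i^+$.
\item If no $s_i^+$ exists, report no further event. Otherwise let $j$ be the
least index with $s_j^-<\min_i s_i^+$.
\item Evaluate the time, the solution and the input on $[s_j^-,s_j^+]$, and
then evaluate $R_j$. Take a test to be true exactly when a ball of positive
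numbers is returned. If any other evaluation in this step fails, report
$\mathsf{none}$.
\end{enumerate}
The brackets need not be correct at a given level, since an earlier crossing
may be too small to be seen. For crossings in $\GG$ they are correct from some
level on, and this property passes from each event to the next. For the other
eight cases, a crossing of the watchdog's input can be moved on and off the
deadline forever by ever smaller changes. The complete proof is in
Appendix~\ref{app:cases}.

\begin{corollary}\label{cor:poly}
Let a program have no input, a polynomial field and polynomial guards. Then
the bracketing simulator converges to each of its events, from every initial
state.
\end{corollary}
\begin{proof}
Each $h_i$ is analytic, also at $0$. So it vanishes identically or has
isolated zeros, and every execution is of class $\{\pas{A1}\}$.\qed
\end{proof}

\subsection{Limits on Any Repair}
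One might hope to rescue the staying cases by firing at $a$, at the midpoint,
or at a point chosen in some more elaborate way. No such choice works.

\begin{theorem}[No executable convention]\label{thm:convention}
Let $W$ be the set of continuous nondecreasing $w:[0,2]\to\RR$ with $w(0)=-1$
and $w(2)=1$. Let $z$ be any function that selects a zero $z(w)$ of each
$w\in W$ as its zero-crossing. Run the watchdog, and the watchdog with its two
branches exchanged, under this convention. For at least one of them, no
simulator converges to the final output for all $w\in W$ and all deadlines
$\theta\in(0,2)$.
\end{theorem}

With the convention of~\cite{dane}, the obstacle is present even when there is
no input and the initial state is known exactly. Write $\emptyset^{(r)}$ for
the $r$-th Turing jump of the empty set.

\begin{theorem}[One jump per event]\label{thm:jump}
There is a program with two variables $x,s$, no input, constant derivatives,
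one affine reset and one computable Lipschitz guard, whose execution from the
origin has the following properties. It has infinitely many events, all of
case $\sta{A1}$ and at least one time unit apart. The value of $x$ after event
$r$ is Turing equivalent to $\emptyset^{(r)}$. For $r\ge2$, no computable
sequence of rationals converges to this value.
\end{theorem}

Corollary~\ref{cor:poly} says nothing about times after an accumulation of
events. This restriction is necessary, whatever meaning is given to such
times.

\begin{proposition}\label{prop:zeno}
There is a program with no input, constant derivatives, one linear guard and a
piecewise affine reset, with an initial value $x\in[0,1]$, that has the
following property. If a simulator converges to the output at time $2$
whenever the execution has finitely many events, then it fails to converge for
some $x$.
\end{proposition}
The three proofs are in Appendix~\ref{app:limits}.

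\section{The Executable Controllers}\label{sec:controllers}
Section~\ref{sec:cases} restricts the signals and allows every program. A
controller cannot choose its signals, so we now allow every continuous input
and ask which controllers can be executed.

\subsection{Controllers and Sampling}
An \emph{input-driven controller} consists of:
\begin{itemize}
\item a compact semialgebraic input range $K\subseteq\RR^m$, and continuous
semialgebraic guards $g_1,\dots,g_k:K\to\RR$;
\item a set $Q$ of states, possibly infinite, an initial state $q_0$, and an
output map $o:Q\to\RR^p$;
\item a reaction $\delta_I:Q\to Q$ for each $I\subseteq\{1,\dots,k\}$, where
$\delta_\emptyset$ is the identity.
\end{itemize}
The reaction $\delta_I$ is applied when exactly the guards in $I$ cross.
Priority by syntactic order is the special case $\delta_I=\delta_{\{\min I\}}$.
Guards do not read the state, and reactions read neither the time nor the
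input.

An input $w:[0,T]\to K$ is \emph{tame} if it is continuous and semialgebraic.
The signals $g_i\circ w$ then have finitely many zero-crossings. Applying the
reactions in order and then $o$ gives the \emph{reference output} $F(w)$. In
this section, crossings are those of the whole signal $g_i\circ w$, whereas
in~\cite{dane} detection starts afresh at every reset. On a tame input the two
agree unless a guard vanishes, without crossing, at the time of an event.

\begin{definition}
A controller is \emph{executable} if some simulator converges on every
continuous input $w:[0,T]\to K$, and converges to $F(w)$ when $w$ is tame.
\end{definition}

The \emph{sampler} keeps a configuration $(q,E)$, where $E$ is the set of
armed guards. It starts from $(q_0,\emptyset)$. On reading a point $y\in K$ it
computes $I=\{i\in E:g_i(y)>0\}$ and moves to
\[
\bigl(\delta_I(q),\ (E\setminus I)\cup\{i:g_i(y)<0\}\bigr).
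\]
For a grid $\pi$ given by $0=t_0<\dots<t_N=T$, let $F_\pi(w)$ be its output
after reading $w(t_0),\dots,w(t_N)$.

\subsection{The Equivalence Theorem}
Identify $K$ with a triangulation in which every guard has constant sign on
every open simplex. We view a simplex as its set of vertices. Let $\lambda_v$
be the barycentric coordinate of the vertex $v$. The \emph{carrier} of a point
$y$ is the simplex $\car(y)=\{v:\lambda_v(y)>0\}$.

A step of the sampler depends only on the carrier of the point read. So
simplices act on configurations, written $c\cdot\sigma$, and each word $u$ of
simplices has an output $F(u)$. By continuity, a guard that is nonzero on a
face of $\sigma$ has the same sign on $\sigma$. Therefore
\begin{equation}\label{eq:face}
c\cdot\sigma\cdot\tau=c\cdot\sigma\qquad\text{whenever }\tau\subseteq\sigma .
\end{equation}

Let $\Sigma_v$ be the set of simplices that contain $v$. An \emph{insertion
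chain} is a sequence of words
\begin{equation}\label{eq:chain}
u^n=\alpha_0\,x_1^n\,\alpha_1\cdots x_l^n\,\alpha_l
\end{equation}
with fixed letters $\alpha_i$ and fixed vertices
$v_i\in\alpha_{i-1}\cap\alpha_i$, where each $x_i^n\in\Sigma_{v_i}^*$ is a
subword of $x_i^{n+1}$. It describes an input that makes more and more
excursions from finitely many points.

\begin{theorem}[Sampling is universal]\label{thm:equiv}
For an input-driven controller, the following are equivalent.
\begin{enumerate}
\item[(a)] The controller is executable.
\item[(b)] For every continuous input $w$, the outputs $F_\pi(w)$ converge as
the mesh of $\pi$ tends to zero.
\item[(c)] The outputs $F(u^n)$ converge along every insertion chain.
\end{enumerate}
\end{theorem}
Thus, if sampling diverges on some input, no method of event location can be
both correct and convergent. A divergent chain can be realized by ever smaller
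excursions, and these defeat any simulator. In the other direction, every
sufficiently fine sampling of an input contains all that a given coarser one
has seen, up to letters that are neutral by~\eqref{eq:face}. The complete proof
is in Appendix~\ref{app:equiv}.

\subsection{Deciding Executability}
A \emph{walk} is a nonempty word in which consecutive simplices share a
vertex. For a vertex $v$, let $P_v$ be the set of configurations reached from
$(q_0,\emptyset)$ by walks that end in $\Sigma_v$. For $c,c'\in P_v$, write
$c\equiv_v c'$ if $c\cdot u$ and $c'\cdot u$ have the same output whenever $u$
is empty or is a walk that starts in $\Sigma_v$. Each letter of $\Sigma_v$
preserves $P_v$ and $\equiv_v$. The \emph{local monoid} $M_v$ is the monoid of
maps of $P_v/{\equiv_v}$ that these letters generate.

\begin{theorem}[Classification of finite-state controllers]\label{thm:decide}
An input-driven controller with finitely many states is executable if and only
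if every local monoid is $\JJ$-trivial. This is decidable when the range and
guards are defined over $\mathbb Q$ and the outputs are rational.
\end{theorem}

The same tools connect sampling with verification. Say that $\Delta>0$ is
\emph{fine for $w$} if, on each closed time interval of length at most
$\Delta$, some $\lambda_v\circ w$ is positive throughout. By the Lebesgue
number lemma such a $\Delta$ exists. For a given controller it can be chosen
from a modulus of continuity of $w$ alone.

\begin{corollary}\label{cor:safe}
Run the sampler of an input-driven controller on a continuous input $w$, with
mesh at most $\Delta$, where $\Delta$ is fine for $w$.
\begin{enumerate}
\item Suppose that a predicate $\phi(\tilde w(T),F(\tilde w))$ holds for all
tame inputs $\tilde w$ with $\tilde w(0)=w(0)$. Then $\phi$ holds of the
current input and output at every sample.
\item If $Q$ is finite and the controller is executable, the output changes at
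most $2^k|Q|\lceil T/\Delta\rceil$ times, however fine the grid is.
\end{enumerate}
\end{corollary}
Both proofs are in Appendix~\ref{app:decide}.

\section{Checking the Examples}
\subsection{Watchdog}
By Theorem~\ref{thm:cases}, the watchdog can be simulated on all inputs whose
first crossing is in $\GG$, even when that crossing falls exactly on the
deadline. This becomes impossible once any other first case is admitted.

\subsection{Water Tank Controller}
Take $K=[0,10]$ with vertices $0,1,5,9,10$. At $0$, $5$ and $10$ the local
monoid is trivial. At $9$ the second guard is always armed. The two draining
configurations are equivalent, because filling can resume only on a letter
that arms the first guard. Order the three classes as
\[
(\text{filling, unarmed})<(\text{filling, armed})<\text{draining}.
\]
Every letter of $\Sigma_9$ preserves this order and moves no class down. Hence
$am'b\ge m'$ pointwise for all $a,m',b\in M_9$, so $M_9$ is $\JJ$-trivial. The
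same argument applies at $1$. The controller is executable, and sampling gives
it a grid-independent output on every continuous input.

\subsection{Arbiter and Sequence Detector}
For the arbiter, take the origin $v$ as a vertex. Let $\nu,a,b\in\Sigma_v$ have
signs $(-,-)$, $(+,-)$ and $(-,+)$. The winner alternates along the chain
$\nu a\{v\}$, $\nu ba\{v\}$, $\nu aba\{v\},\dots$. So the arbiter is not
executable, whichever rule it uses for ties.

For the sequence detector, $g_1>0$ implies $g_2<0$. The flag is therefore
raised exactly when the word contains, in this order, letters with $g_1<0$,
$g_1>0$ and $g_2>0$. Insertions preserve this property, so the detector is
executable. An executable controller can thus depend on the order of events
that occur arbitrarily close together.

\section{Related Work}
\paragraph{Hybrid Semantics and Simulation:}
The case distinction and the semantics are those of Dane \emph{et
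al.}~\cite{dane}. Tavernini~\cite{tavernini} proves convergence of a simulator
under transversality, and Burden \emph{et al.}~\cite{burden} prove it for
orbitally stable executions. Theorem~\ref{thm:cases} assumes neither, but it
gives no rate. Sanfelice and Teel~\cite{sanfelice} compare simulations with the
solution set of a nondeterministic model, and Goebel and Teel~\cite{goebel}
study their long-run behavior. Kone\v{c}n\'y \emph{et al.}~\cite{konecny}
compute enclosures beyond Zeno points. These are sets of states, so
Proposition~\ref{prop:zeno} does not apply to them. Benveniste \emph{et
al.}~\cite{nonstandard} interpret programs with infinitesimal steps, which
raises the question of whether the result depends on the step. For our
detector, condition (b) of Theorem~\ref{thm:equiv} says that all infinitesimal
grids give the same standard part.

\paragraph{Computability of Hybrid Systems:}
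Collins~\cite{collins} shows that hybrid evolution is not computable in
general, and develops upper and lower semantics. Abou El Wafa and
Platzer~\cite{wafa} obtain completeness for robust reachability properties.
Lamport~\cite{lamport} explains why continuity prevents an arbiter from
deciding in bounded time. Our negative results exclude even eventual
convergence, with unlimited revision of the answer. Eventual enclosures are a
form of computation with finitely many mind changes~\cite{ziegler,brattka}.
Asarin and Maler~\cite{asarin} and Bournez~\cite{bournez} climb the
arithmetical and hyperarithmetical hierarchies with Zeno executions, and
Moore~\cite{moore} obtains uncomputable functions from an exact zero-finding
operator. Theorem~\ref{thm:jump} uses no Zeno behavior. Its guard is a
relativized form of Specker's construction~\cite{specker}.

\paragraph{Automata and Subwords:}
Simon~\cite{simon} proved that the piecewise testable languages are those with
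finite $\JJ$-trivial syntactic monoids. Alternating chains of subwords are a
known way to describe them~\cite{stern,czerwinski}. What we add is that such
chains, localized at the points of the input range, are the only obstacle to
simulating an input-driven controller.

\section{Discussion}
Executability gives a test for a definition of zero-crossing that does not
depend on a particular solver. Among the first cases it selects four. A
language that wants its verified semantics to be the limit of its executions
can exclude the other eight, as polynomial programs without inputs do
automatically. For a finite-state input-driven component it can instead apply
the static check of Theorem~\ref{thm:decide}, and assume nothing about the
input beyond continuity and its range.

The results have limits. The bracketing simulator converges, but it does not
certify that a given level is accurate. The counterexamples for the watchdog
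use general continuous inputs, and a narrower class of inputs may admit some
staying crossings. Theorem~\ref{thm:equiv} concerns a fixed input. In a closed
loop the input depends on the grid. Corollary~\ref{cor:safe} still applies
there if the inputs share a modulus of continuity, but we prove no convergence
statement. A classification of programs with timers or feedback, under
arbitrary continuous inputs, remains open.

\appendix
\section{Proof of Lemma~\ref{lem:adv}}\label{app:adv}
We choose levels $0=n_0<n_1<\cdots$, put $\rho_j=2^{-n_j-1}$, and set
$\xi_n=\xi^j$ for $n_{j-1}<n\le n_j$.

Suppose that $n_1,\dots,n_{j-1}$ have been chosen. Summing the radii gives
$\|\xi^i-\xi^j\|\le2^{-n_i}$ for $i<j$. So the terms $\xi_n$ defined so far,
followed by the constant sequence $\xi^j$, form a reading of $\xi^j$. Choose
$n_j>n_{j-1}$ such that the output at level $n_j$ on this reading is within
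$\eta/3$ of $y_j$.

The sequence $(\xi^j)$ is Cauchy, and its limit $\xi$ satisfies
$\|\xi^i-\xi\|\le2^{-n_i}$. Hence $(\xi_n)$ is a reading of $\xi$. On this
reading, the outputs at levels $n_j$ and $n_{j+1}$ are more than $\eta/3$
apart for every $j$.\qed

\section{Proof of Theorem~\ref{thm:cases}}\label{app:cases}
\paragraph{(1) Convergence.}
By continuous dependence of solutions on their data, $\varphi(s)$ and $h_i(s)$
are continuous functions of $(s,t_r,x_r,w)$ on an open domain. So they can be
evaluated. We show by induction on $r$ that the simulator's balls form an
eventual enclosure of $(t_r,x_r,w)$. For $r=0$ this comes from the reading.

Assume it for $r$. By (E1), for all large $n$, every mark in this segment is
correct. By (E2), each fixed dyadic $s\ge0$ with $h_i(s)\ne0$ is marked for
all large $n$.

If $h_i$ has no zero-crossing, Lemma~\ref{lem:ivt} shows that $s_i^+$ does not
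exist for large $n$. Otherwise let $z_i$ be its first crossing. This crossing
is in column 1 or 4, so $h_i\ge0$ on $[z_i,z_i+\varepsilon]$ for all small
$\varepsilon>0$. Fix such an $\varepsilon$. The crossing is passing, so there
are dyadic times $s,s'\ge0$ with
\[
z_i-\varepsilon<s<z_i<s'<z_i+\varepsilon,\qquad h_i(s)<0<h_i(s').
\]
For large $n$ both are marked, so $s_i^+$ exists and $s_i^+\le s'$.
Lemma~\ref{lem:ivt} gives a crossing before $s_i^+$, so $z_i<s_i^+$. It follows
that $s_i^-\ge s$. Since $h_i(s_i^-)<0$ and $s_i^-<s'$, we also have
$s_i^-<z_i$. Thus, for large $n$,
\[
z_i-\varepsilon<s_i^-<z_i<s_i^+<z_i+\varepsilon ,
\]
and the brackets form an eventual enclosure of $z_i$.

If no guard crosses, the simulator eventually reports no further event.
Otherwise put $z=\min_i z_i$. Then $\min_i s_i^+$ tends to $z$ and eventually
exceeds it. So, for large $n$, the inequality of step 3 holds for the indices
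$j$ with $z_j=z$ and for no others. The simulator therefore selects the correct
branch.

By (E2) it obtains eventual enclosures of $t_{r+1}$, $\varphi(z)$ and
$w(t_{r+1})$. A true test in the reset is eventually taken to be true, by
(E2). A false test is eventually taken to be false, by (E1). So the correct
leaf is eventually used, and (E2) gives an eventual enclosure of $x_{r+1}$.
This completes the induction.

For effectiveness, use rational radii and rational centers, with rational
polygonal paths as centers for inputs. Inclusion of such balls is decidable. A
unique maximal solution of an equation with continuous right-hand side is
computable from that right-hand side and the initial data, and membership in
its interval of existence is semidecidable~\cite{monkeys}. So all maps that we
evaluate are computable on effectively open domains, and their lists of pairs
$(U,V)$ can be enumerated.

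\paragraph{(2) The other eight cases.}
Let $\kappa\in\CC\setminus\GG$, and let $\gamma$ be its column. Either $\kappa$
is staying, or it is passing and $\gamma=3$. Put $a=1/2$ in the first case and
$a=1$ in the second. All our inputs agree on $[0,1]$. There they are
nonpositive, behave left of $a$ as the row of $\kappa$ requires, and vanish on
$[a,1]$.

Say that $w$ \emph{rises at $b$} if $w(b)=0$ and $w$ behaves right of $b$ as
column $\gamma$ requires. For $\gamma=1$ we also require $w>0$ on $(b,2]$, and
for $\gamma=4$ we require $w\ge0$ there. An input is \emph{early} if it rises
at $1$. It is \emph{late at $b\in(1,2)$} if:
\begin{itemize}
\item for staying $\kappa$, it vanishes on $[1,b]$ and rises at $b$;
\item for passing $\kappa$, it is negative on $(1,b)$ and positive just after
$b$.
\end{itemize}
An early input first crosses at $1$, with case $\kappa$, and gives the output
$1$. A late input first crosses at $b$, with case $\kappa$ or $\pas{A1}$, and
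gives the output $-1$. The timer crosses with case $\pas{A1}$, and both guards
vanish identically after the event. So all these executions are of class
$\CC$.

Suppose that a simulator converges to the output on all of them. We answer the
radii of Lemma~\ref{lem:adv} in rounds of two moves. Round $j$ starts from an
early input $w^j$.

Given the radius $\rho$, choose $d_j\in(0,1)$ so small that $|w^j|<\rho/2$ on
$[1,1+d_j]$. Replace the input on this interval by a function bounded by
$\rho/2$, with the same end values, so that it becomes late at $1+d_j/2$.

Given the next radius $\rho'$, choose $d'<d_j$ such that the current input is
bounded by $\rho'/2$ on $[1,1+d']$. For passing $\kappa$ any small $d'>0$ will
do. For staying $\kappa$ take $d'$ slightly larger than $d_j/2$. Replace the
input on $[1,1+d']$ by a function bounded by $\rho'/2$, with the same end
values, so that it becomes early. This is $w^{j+1}$. Both replacements are
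possible, since the right end value is positive if $\gamma=1$ and nonnegative
if $\gamma=4$.

We may take each $d_j$ as small as we like. Put $d_0=1$ and require
$d_j<d_{j-1}/2$. Require also that, on $(1+d_j,1+d_{j-1})$, the early input
$w^j$ has a positive value, a zero if $\gamma=4$, and a negative value if
$\gamma=3$. The limit input agrees with $w^j$ outside $(1,1+d_j)$, for every
$j$. It is therefore early, and its execution is of class $\CC$. By
Lemma~\ref{lem:adv} the simulator does not converge on it, a
contradiction.\qed

\section{Proofs of the Limits on Any Repair}\label{app:limits}
\paragraph{Proof of Theorem~\ref{thm:convention}.}
The timer fires at its only zero, $\theta$. The first program outputs $1$
exactly when $z(w)\le\theta$, and the second exactly when $z(w)<\theta$.
Suppose that both have simulators. Half their difference then converges to $1$
if $z(w)=\theta$, and to $0$ otherwise.

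The set $X=\{(w,\theta):w\in W,\ \theta\in[0,2],\ w(\theta)=0\}$ is nonempty
and closed, and its points satisfy $0<\theta<2$. By Lemma~\ref{lem:adv}, it
suffices to approximate every point of $X$ by points of $X$ with either value.

Let $(w,\theta)\in X$. Choose a strictly increasing $\tilde w\in W$ with
$\tilde w(\theta)=0$. The only zero of $(1-\varepsilon)w+\varepsilon\tilde w$
is $\theta$, which gives the value $1$. Next, the function
\[
w'=\operatorname{sign}(w)\,\frac{\max(|w|-\varepsilon,0)}{1-\varepsilon}
\]
lies in $W$ and vanishes on a neighborhood of $\theta$. Any $\theta'\ne z(w')$
in this neighborhood gives a point $(w',\theta')\in X$ with value $0$. Both
functions tend uniformly to $w$ as $\varepsilon\to0$.\qed

\paragraph{Proof of Theorem~\ref{thm:jump}.}
For $A\subseteq\mathbb N$, let $\code(A)=\sum_{e\in A}2\cdot3^{-e-1}$. This
point of the Cantor set is Turing equivalent to $A$. For a finite binary string
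$\beta$, compute a bounded rational open interval $I_\beta$ that meets the
Cantor set exactly in the codes of the sets extending $\beta$.

Let $J_\beta$ be the set of $e<|\beta|$ such that oracle machine $e$ halts on
input $e$ within $|\beta|$ steps, with all its queries answered by $\beta$. As
$\beta$ runs through the prefixes of $A$, the sets $J_\beta$ increase to the
jump $A'$. Enumerate the strings as $\beta_1,\beta_2,\dots$, and define
\begin{gather*}
O_j=I_{\beta_j}\times\bigl(2-\code(J_{\beta_j}),\,3\bigr),\\
g(x,s)=\sum_{j\ge1}2^{-j}\operatorname{dist}\bigl((x,s),\RR^2\setminus O_j\bigr)
-\max(1-s,0).
\end{gather*}
Each distance is at most $1$ and is $1$-Lipschitz, so $g$ is computable and
Lipschitz. The program has $\dot x=0$ and $\dot s=1$, the guard $g$, and the
reset $(x,s)\mapsto(2-s,0)$.

Let a segment start from $(\code(A),0)$, and put $b=2-\code(A')$. Since
$A'\ne\mathbb N$, we have $b>1$. The guard is negative on $[0,1)$, zero on
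$[1,b]$, and positive on $(b,3)$. So the event occurs at $b$, has case
$\sta{A1}$, and leads to $(\code(A'),0)$. Starting from the origin, we get
$x=\code(\emptyset^{(r)})$ after event $r$.

If a computable sequence of rationals converges to $\code(A)$, then each digit
of $A$ is computable in the limit. By the limit lemma, $A$ is computable from
$\emptyset'$. This is false for $A=\emptyset^{(r)}$ with $r\ge2$.\qed

\paragraph{Proof of Proposition~\ref{prop:zeno}.}
The variables are $x,s,d,o$. Initially $s=o=0$ and $d=1/2$. We take $\dot s=1$,
all other derivatives zero, and the guard $s-d$. If $x=0$, the reset only sets
$o=1$. If $x=1/3$, it only sets $o=-1$. In both cases the guard is positive
from then on, and there are no more events. Otherwise the reset sets $s=0$,
halves $d$, and replaces $x$ by $2x$ if $x<1/2$ and by $2x-1$ if $x\ge1/2$.

All events occur before time $1$. Dyadic values in $[0,1)$ give finitely many
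events and the output $1$. Values $2^{-i}(j+1/3)$ in $[0,1)$ give finitely many
events and the output $-1$. Both sets are dense in $[0,1]$, so
Lemma~\ref{lem:adv} applies.\qed

\section{Proof of Theorem~\ref{thm:equiv}}\label{app:equiv}
\paragraph{Tame inputs.}
For tame $w$ there are times $0=a_0<\dots<a_N=T$ such that $\car(w(t))$ is a
constant $\sigma_j$ on each $(a_{j-1},a_j)$. Put $\sigma_0=\car(w(0))$. The
carrier at each $a_j$ is a face of the carriers on the adjacent intervals.

A guard can cross only at one of the times $a_{j-1}$. It does so exactly when
it is positive on $\sigma_j$ and its last nonzero sign on
$\sigma_0,\dots,\sigma_{j-1}$ is negative. This is the rule of the sampler, so
$F(w)=F(\sigma_0\cdots\sigma_N)$. A grid that meets all the open intervals
reads this word, with some letters followed by their own faces.
By~\eqref{eq:face},
\begin{equation}\label{eq:tame}
F_\pi(w)=F(w)\quad\text{for every sufficiently fine grid }\pi.
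\end{equation}

\paragraph{Each of (a) and (b) implies (c).}
Suppose that $F(u^n)$ diverges along a chain~\eqref{eq:chain}. After passing to
a subsequence, which is again a chain, consecutive outputs are more than some
$\eta>0$ apart.

For $\sigma\in\Sigma_v$, a \emph{petal} is a path that runs straight from $v$
to a point of the open simplex $\sigma$ and back. It can have arbitrarily small
diameter. We realize $u^1$ by the following tame input $w^1$. It starts in the
open simplex $\alpha_0$ and runs straight to $v_1$. It traces one petal for
each letter of $x_1^1$, resting at $v_1$ for a positive time before, between
and after the petals. It then runs straight to a point of the open simplex
$\alpha_1$, then to $v_2$, and so on. It ends in the open simplex $\alpha_l$.
The rests contribute letters $\{v_i\}$, which are neutral by~\eqref{eq:face}.
So $F(w^1)=F(u^1)$.

Given $w^n$, use~\eqref{eq:tame} to choose a grid $\pi_n$ of mesh at most $1/n$
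with $F_{\pi_n}(w^n)=F(w^n)$. Obtain $w^{n+1}$ by adding a petal for each
letter inserted in $u^{n+1}$. Place it inside the appropriate rest, leave rests
on both sides, and avoid the finitely many times in $\pi_1,\dots,\pi_n$. Then
$F(w^{n+1})=F(u^{n+1})$, and $\|w^{n+1}-w^n\|$ can be as small as we like.

By Lemma~\ref{lem:adv}, any simulator that converges to $F$ on tame inputs
diverges on some continuous input with values in $K$. So (a) fails. If instead
we take $\|w^{n+1}-w^n\|\le2^{-n}$, the limit $w$ is continuous and agrees with
$w^n$ on $\pi_n$. Then $F_{\pi_n}(w)=F(u^n)$, so (b) fails.

\paragraph{Condition (c) implies (a) and (b).}
Fix a continuous input $w$. An \emph{$\varepsilon$-observation} is a word
$\sigma_0\cdots\sigma_N$, attached to a grid $t_0<\dots<t_N$ of mesh at most
$\varepsilon$, such that
\[
\{v:\lambda_v(w(t_j))>\varepsilon\}\subseteq\sigma_j\subseteq\car(w(t_j))
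\qquad\text{for all }j.
\]
We show that the outputs of $\varepsilon$-observations converge as
$\varepsilon\to0$. Continuity gives the following fact.
\begin{description}
\item[$(*)$] For each fixed $t$ and all small $\varepsilon$, every letter of an
$\varepsilon$-observation whose time is within $\varepsilon$ of $t$ contains
$\car(w(t))$.
\end{description}

The open sets $\{\lambda_v>0\}$ cover $K$. So there are times
$0=b_0<\dots<b_l=T$ and vertices $v_i$ such that $\lambda_{v_i}\circ w>0$ on
$[b_{i-1},b_i]$. Put $\alpha_i=\car(w(b_i))$, so that
$v_i\in\alpha_{i-1}\cap\alpha_i$. A \emph{trace} is a word
$\alpha_0x_1\alpha_1\cdots x_l\alpha_l$ in which each block
$x_i=\tau_1\cdots\tau_r$ satisfies
\[
v_i\in\tau_j\subseteq\car(w(s_j))\qquad\text{for some times }
b_{i-1}\le s_1\le\dots\le s_r\le b_i .
\]

\smallskip\noindent\emph{Claim.} Let $y$ be a trace. For all small
$\varepsilon$ and every $\varepsilon$-observation $u$, there is a trace $y'$
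with $F(y')=F(u)$ such that each block of $y$ is a subword of the corresponding
block of $y'$.

\smallskip
To prove this, let $x_i$ consist of the letters of $u$ with times in
$(b_{i-1},b_i]$. For small $\varepsilon$ all these letters contain $v_i$, since
$\lambda_{v_i}\circ w$ has a positive minimum on $[b_{i-1},b_i]$. Moreover,
each time in $[b_{i-1},b_i]$ is within $\varepsilon$ of the time of a letter of
$x_i$. By $(*)$, the first letter of $u$ is $\alpha_0$, and the last letter of
$x_i$ contains $\alpha_i$. So $\alpha_0x_1\alpha_1\cdots x_l\alpha_l$ is a
trace, and by~\eqref{eq:face} its output is $F(u)$.

Now assign each letter $\tau$ of the $i$-th block of $y$ to the letter of $x_i$
nearest in time, breaking ties to the left. This assignment preserves the
order, not necessarily strictly. By $(*)$, applied to the finitely many times
of $y$, the assigned letter contains $\tau$. After each letter of $x_i$, insert
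in order the letters assigned to it, and give them its time. The result $y'$ is
a trace. By~\eqref{eq:face} its output is still $F(u)$. This proves the claim.

\smallskip
Suppose that the outputs do not converge. Then there is an $\eta>0$ such that,
for every $\varepsilon$, two $\varepsilon$-observations have outputs more than
$2\eta$ apart. Given a trace $y$, one of these two outputs is more than $\eta$
away from $F(y)$. By the claim, $y$ extends by insertions to a trace $y'$ with
$\|F(y')-F(y)\|>\eta$. Starting from the trace with empty blocks, we obtain an
insertion chain that violates (c). So the outputs converge to some
$\overline F(w)$.

The word read by the sampler on a grid of mesh at most $\varepsilon$ is an
$\varepsilon$-observation. This proves (b). By~\eqref{eq:tame}, it also shows
that $\overline F(w)=F(w)$ for tame $w$.

For (a), let $w_n$ be the approximation available at level $n$, and use the
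uniform grid of mesh $T/n$. Let $\sigma_j$ be the set of vertices $v$ such that
$\lambda_v$ is positive at all points of $K$ within $2^{-n}$ of $w_n(t_j)$.
These points include $w(t_j)$ and lie within $2^{1-n}$ of it. The functions
$\lambda_v$ are uniformly continuous. Hence, for large $n$, the word
$\sigma_0\cdots\sigma_n$ is an $\varepsilon_n$-observation with
$\varepsilon_n\to0$. The simulator returns its output, or $o(q_0)$ if some
$\sigma_j$ is not a simplex. It converges to $\overline F(w)$.\qed

\section{Proofs of Theorem~\ref{thm:decide} and
Corollary~\ref{cor:safe}}\label{app:decide}
Let $\mu_v:\Sigma_v^*\to M_v$ be the natural morphism.

\paragraph{Proof of Theorem~\ref{thm:decide}.}
Suppose that all local monoids are $\JJ$-trivial, and consider a
chain~\eqref{eq:chain}. For each $i$ and $\ell$, the set of subwords of $x_i^n$
of length at most $\ell$ increases with $n$, so it is eventually constant. By
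Simon's theorem, $\mu_{v_i}(x_i^n)$ is eventually constant.

Replacing one block by a word with the same image under $\mu_{v_i}$ does not
change the output. Indeed, the part before the block is a walk that ends in
$\Sigma_{v_i}$, and the part after it is a walk that starts in $\Sigma_{v_i}$.
Replacing the blocks one at a time shows that $F(u^n)$ is eventually constant.
By Theorem~\ref{thm:equiv}, the controller is executable.

Conversely, suppose that $m=am'b$ and $m'=a'mb'$ in $M_v$, with $m\ne m'$.
Choose a word $x^1$ with image $m$. Surround it alternately by words for
$a',b'$ and by words for $a,b$. This gives words $x^n$, each a subword of the
next, whose images alternate between $m$ and $m'$.

Some class in $P_v/{\equiv_v}$ has different images under $m$ and $m'$. Let $u$
be a walk that ends in $\Sigma_v$ and reaches this class. Let $u'$ be a word
that distinguishes the two images, as in the definition of $\equiv_v$. If $u'$
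is empty, replace it by $\{v\}$, which is neutral by~\eqref{eq:face}. Then
$u\,x^nu'$ is an insertion chain in which all other blocks are empty. Its
outputs alternate between two different values, so the controller is not
executable.

For the decision procedure, compute the triangulation and the signs of the
guards on its simplices. There are at most $2^k|Q|$ configurations. Each $P_v$
is found by a finite search over pairs of a configuration and the last letter
read. Each $\equiv_v$ is found by the same search with two configurations.
Finally, enumerate the finite monoids $M_v$ and test them.\qed

\paragraph{Proof of Corollary~\ref{cor:safe}.}
Since $\Delta$ is fine, the carriers of consecutive samples share a vertex. So
every nonempty prefix of the sampled word is a walk.

For (1), join each two consecutive samples of a prefix by straight segments
through a shared vertex, and rescale time to $[0,T]$. This gives a tame input
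from $w(0)$ to the current sample. By~\eqref{eq:face}, its reference output is
the current output of the sampler.

For (2), we first show that letters of $\Sigma_v$ cannot lead a class away from
itself and back. Suppose that a class $c$ is fixed by a product $ab$ in $M_v$.
Let $e$ be an idempotent positive power of $ab$. Then $e$ and $ea$ are right
multiples of each other, so $ea=e$. Hence $c\cdot a=c\cdot ea=c\cdot e=c$.

Now cut $[0,T]$ into $\lceil T/\Delta\rceil$ intervals of length at most
$\Delta$. On each of them, all letters lie in one $\Sigma_v$. After the first
of these letters the configuration is in $P_v$. From then on its class, which
determines the output, changes at most $2^k|Q|-1$ times. So each interval
contributes at most $2^k|Q|$ changes.\qed
\end{document}
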